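\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf Sharp Efficiency Gaps Between Single- and Multi-step Models\\ for Forecasting and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-step training protects a learned dynamics model against misspecification, but it uses data less efficiently when the model is correct. For fully observed linear systems, it is known that a single-step model has the smallest asymptotic prediction error, a direct multi-step model has the largest, and a single-step model trained with a multi-step loss lies between them. We determine how large these gaps can be. For horizon $H$, the worst-case ratio between the excess errors of the direct and single-step models is exactly $H$. For the multi-step loss, the worst-case ratio over systems with $d_x$ states, $d_u$ inputs and spectral radius at most $\bar\rho$ is, up to universal constants,
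\[
\min\Big\{H,\ \sqrt{d_x(d_x+Hd_u)},\ \frac{d_x}{1-\bar\rho}\Big\}.
\]
In fixed dimension, the multi-step loss therefore costs at most a factor of order $\sqrt H$, and only a bounded factor if there are no inputs. In closed loop, we show that the single-step model is at least as efficient as both alternatives at every horizon, and that the two alternatives cannot be ordered.
\end{abstract}

\section*{Introduction}

A forecast over $H$ time steps can be obtained by iterating a model fitted to one-step errors, by iterating a model fitted to $H$-step errors, or by regressing the whole future trajectory on the available data. The last two methods are attractive because they can have much smaller bias when the model class is wrong.

A user rarely knows whether the model class is wrong, and so needs to know what this protection costs when it is not needed. Somalwar, Lee, Pappas and Matni \cite{SLPM26} ranked the three methods for correctly specified linear systems. A ranking does not say whether the loss of efficiency is a constant factor, grows with the horizon, or becomes unbounded for poorly conditioned systems. This paper answers that question for every horizon, dimension and stability margin.

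\subsection{Related Work}

\paragraph{Multi-step Identification}
The closest work is \cite{SLPM26}, which extends \cite{SLPM25}. It derives formulas for the asymptotic excess errors $R_{SS}$, $R_I$ and $R_{MS}$ of the single-step, intermediate and multi-step predictors, and its Proposition~II.4 states that $R_{SS}\le R_I\le R_{MS}$. It also gives a formula for $R_{MS}-R_{SS}$. It does not bound the ratios, and it compares $R_I$ with the other two errors only through the ordering. In time series analysis, multi-step criteria were studied by Weiss \cite{Weiss}. Ing \cite{Ing03,Ing04} compared iterated and direct predictors for scalar autoregressions, and Schorfheide \cite{Sch} compared them under local misspecification. We are not aware of earlier matching upper and lower bounds on the worst-case ratios.

\paragraph{Variance Analysis}
We use several established ideas. Hjalmarsson and M{\aa}rtensson \cite{HM} express asymptotic variances through orthogonal projections. Splitting an estimator into an efficient part and an uncorrelated remainder is familiar from Hausman \cite{Hausman}. Ninness and Hjalmarsson \cite{NH} express the variance of a transfer function estimate through the reproducing kernel of a space of rational functions, which on the diagonal is a sum of Poisson kernels. That identity concerns infinite impulse responses, and a finite horizon destroys it. Our main technical step, Lemma~\ref{lem:window}, replaces it by an inequality valid on every finite window. Its proof compares a sum of Poisson kernels with the window length, an idea that comes from Beurling--Malliavin theory (see \cite{MP}).

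\paragraph{Learning-Enabled Control}
Proposition~IV.1 of \cite{SLPM26} compares the single-step and intermediate predictors in closed loop, up to a term that decays with $H$. The comparison with the direct predictor is left open there. He et al.\ \cite{He} derive risk lower bounds for data-driven predictive control and compare single-step and direct designs numerically.

\subsection{Contributions}

We strengthen the ordering in \cite[Proposition~II.4]{SLPM26} to a sharp two-sided comparison, stated as Theorem~\ref{thm:main}.
\begin{itemize}
\item We prove that $R_{MS}\le H R_{SS}$ for every system, and that equality occurs in every dimension.
\item We determine the worst case of $R_I/R_{SS}$ up to universal constants, jointly in the horizon, state dimension, input dimension and spectral radius. The upper bound contains no logarithms and no condition numbers.
\item We compare all three predictors in closed loop at every horizon. We also prove, in a scalar example, the reversal between the intermediate and direct predictors that was observed numerically in \cite{SLPM26}.
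\end{itemize}
As in \cite{SLPM26}, the system and horizon are fixed while the amount of data tends to infinity. We treat only the well-specified setting, and we have not optimized the universal constants.

\medskip\noindent
\textbf{Notation}: For vectors, matrices and sequences of matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the entrywise Euclidean norm and inner product. The operator norm is $\|\cdot\|_{\rm op}$, the spectral radius is $\rho(\cdot)$, and $\Rightarrow$ is convergence in distribution. The standard basis vectors are $e_i$, and $t_+=\max\{t,0\}$. Sequences are indexed from $0$ and extended by zero. A sequence $v$ is identified with the function $v(z)=\sum_k v_kz^k$. Integrals are over the unit circle with normalized Lebesgue measure, and $\mathbb D$ is the open unit disc.

\section{Problem Formulation}

We adopt the fully observed model of \cite{SLPM26},
\begin{equation}\label{eq:sys}
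x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad x_0=0.
\end{equation}
Here $x_t\in\R^{d_x}$, and $w_t\in\R^{d_x}$ and $u_t\in\R^{d_u}$ are mutually independent standard normal vectors. We allow $d_u=0$. The system is \emph{admissible} if $\rho(A)<1$, the pair $(A,[B\ B_w])$ is controllable, and $B_w\ne0$. The data are $(x_t,u_t)_{t=1}^N$.

Let $\xi_t=(x_t,u_t)$ and $z_t=(x_t,u_t,\dots,u_{t+H-1})$. The dimension of $z_t$ is
\[
d_z=d_x+Hd_u.
\]
A predictor is a matrix $G$ that forecasts $x_{t+1:t+H}$ by $Gz_t$. Its block row $k\in\{0,\dots,H-1\}$ forecasts $x_{t+k+1}$. This row consists of a \emph{state block} and of \emph{input blocks} $(k,s)$, $0\le s<H$. The rollout $\cG(A',B')$ of a one-step model has state blocks $(A')^{k+1}$, input blocks $(A')^{k-s}B'$ for $s\le k$, and zero input blocks for $s>k$. The optimal predictor is $G^\star=\cG(A,B)$.

\subsection{Single-step Predictors}
Let $(\hat A,\hat B)$ minimize $\sum_{t=1}^{N-1}\|x_{t+1}-A'x_t-B'u_t\|^2$, and set $\hat G^{SS}_N=\cG(\hat A,\hat B)$.

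\subsection{Multi-step Predictors}
The direct predictor $\hat G_N^{MS}$ minimizes
\begin{equation}\label{eq:msloss}
\sum_{t=1}^{N-H}\|x_{t+1:t+H}-Gz_t\|^2
\end{equation}
over all matrices $G$.

\subsection{Intermediate Formulations}
The intermediate predictor $\hat G_N^I$ is a global minimizer of \eqref{eq:msloss} over the range of $\cG$.

\section{Well-Specified Setting}\label{sec:well}

Let $\Sigma_x\succ0$ be the stationary covariance of $x_t$. Fix a square matrix $\Lambda$ with $\Lambda\Lambda^\top=\Sigma_x$, and put $\Lambda_z=\diag(\Lambda,I_{Hd_u})$. The stationary squared prediction error of $G$ exceeds that of $G^\star$ by $\|(G-G^\star)\Lambda_z\|^2$. The quantities compared in \cite{SLPM26} are
\[
R_\bullet=\lim_{N\to\infty}N\,\E\|(\hat G^\bullet_N-G^\star)\Lambda_z\|^2,\qquad \bullet\in\{SS,I,MS\}.
\]
They do not depend on the choice of $\Lambda$. A ratio of two of them is the asymptotic ratio of the sample sizes needed to reach the same excess error.

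We first represent all three errors on one probability space. In the following definitions the process \eqref{eq:sys} is stationary and indexed by $\mathbb Z$. Write
\[
\bar x_t=\Lambda^{-1}x_t,\quad \bar\xi_t=(\bar x_t,u_t),\quad \bar z_t=\Lambda_z^{-1}z_t,\quad \bar A=\Lambda^{-1}A\Lambda,\quad f_k=A^kB_w\quad(0\le k<H).
\]
Let $\phi$ range over the finite linear combinations of coordinates of $x_s$, $s\le0$, and $u_s$, $s\in\mathbb Z$. Let $\W(\phi)\in\R^{d_x}$ be a centered Gaussian family, linear in $\phi$, with
\[
\E\,\W(\phi)\W(\phi')^\top=\E[\phi\phi']\,I_{d_x}.
\]
For a vector $\phi$, the matrix $\W(\phi)$ has columns $\W(\phi_i)$.

Next, let $\cT$ be the range of the derivative of $(A',B')\mapsto\cG(A',B')\Lambda_z$ at $(A,B)$, and let $\Pi_\cT$ be the orthogonal projection onto it. Differentiating the rollout recursion in the direction $\Delta=[\Delta_A\ \Delta_B]$ gives the element of $\cT$ with block rows
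\begin{equation}\label{eq:tangent}
\sum_{j=0}^kA^{k-j}\Delta\,\E[\xi_j\bar z_0^\top].
\end{equation}
The next proposition recasts Propositions~II.1--II.4 of \cite{SLPM26} in the form that we need.

\begin{proposition}\label{prop:limit}
For each predictor, $\sqrt N(\hat G_N^\bullet-G^\star)\Lambda_z\Rightarrow Z^\bullet$ and $R_\bullet=\E\|Z^\bullet\|^2$, where
\[
Z^{MS}_k=\sum_{j=0}^kf_{k-j}\W(\bar z_{-j}),\qquad
Z^{SS}_k=\sum_{j=0}^kf_{k-j}\W(\bar\xi_0)C_j,\qquad
Z^I=\Pi_\cT Z^{MS},
\]
and $C_j=\E[\bar\xi_j\bar z_0^\top]$. Moreover $Z^{MS}=Z^{SS}+Y$ and $Z^I=Z^{SS}+\Pi_\cT Y$, with $Y$ centered and independent of $Z^{SS}$. In particular, $R_{SS}\le R_I\le R_{MS}$.
\end{proposition}

\begin{proof}
The trajectory from $x_0=0$ differs from the stationary one by a geometrically decaying term, which does not affect the limits in distribution. Let $\phi_t$ be $\phi$ shifted by $t$ steps. Then $w_t\phi_t$ is a stationary ergodic martingale difference sequence for the filtration generated by all inputs and the noise up to time $t$. The central limit theorem for such sequences \cite{Bil} gives $N^{-1/2}\sum_tw_t\phi_t\Rightarrow\W(\phi)$, jointly in $\phi$.

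Block $k$ of $x_{t+1:t+H}-G^\star z_t$ is $\sum_{j\le k}f_{k-j}w_{t+j}$, and $\hat\Sigma=N^{-1}\sum_{t\le N-H}z_tz_t^\top\to\Lambda_z\Lambda_z^\top$ almost surely. The normal equations now give the limit $Z^{MS}$. In the same way,
\[
\sqrt N\,[\hat A-A\ \ \hat B-B]\diag(\Lambda,I_{d_u})\Rightarrow B_w\W(\bar\xi_0).
\]
The delta method and \eqref{eq:tangent} give the limit $Z^{SS}$, which lies in $\cT$.

Up to a term free of $G$, the loss \eqref{eq:msloss} equals $N\|(G-\hat G_N^{MS})\hat\Sigma^{1/2}\|^2$. The range of $\cG$ is closed and contains $G^\star$. Hence a minimizer exists when $\hat\Sigma\succ0$, and it satisfies
\begin{equation}\label{eq:basic}
\|(\hat G^I_N-G^\star)\hat\Sigma^{1/2}\|\le2\|(\hat G^{MS}_N-G^\star)\hat\Sigma^{1/2}\|.
\end{equation}
The parameters of $\hat G_N^I$ appear in its first block row, so they are $\sqrt N$-consistent. Thus $\sqrt N(\hat G^I_N-G^\star)\Lambda_z$ is within $o_p(1)$ of $\cT$. By the first-order condition, $\sqrt N(\hat G^I_N-\hat G^{MS}_N)\Lambda_z$ is within $o_p(1)$ of $\cT^\perp$. This gives the limit $Z^I$. Lemma~\ref{lem:moments} gives convergence of the second moments.

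Finally, $C_j^\top\bar\xi_0=\E[\bar z_{-j}\mid\bar\xi_0]$, so
\[
Y_k=\sum_{j\le k}f_{k-j}\W\big(\bar z_{-j}-\E[\bar z_{-j}\mid\bar\xi_0]\big).
\]
This Gaussian matrix is uncorrelated with $\W(\bar\xi_0)$, and therefore $Y$ is independent of $Z^{SS}$.
\end{proof}

We will use the state blocks $X_k$ and the input blocks $U_{k,s}$ of $Z^{MS}$ separately:
\begin{equation}\label{eq:XU}
X_k=\sum_{j=0}^kf_{k-j}\W(\bar x_{-j}),\qquad U_{k,s}=\sum_{m=0}^kf_m\zeta_{k-s-m}.
\end{equation}
Here $\zeta_m=\W(u_{-m})$, $m\in\mathbb Z$, are independent standard Gaussian $d_x\times d_u$ matrices.

Let $S(v_0,\dots,v_{H-1})=(0,v_0,\dots,v_{H-2})$, and for $\lambda\in\mathbb D$ let $T_\lambda=(I-\lambda S)^{-1}$. The operators $T_\lambda$ are causal and commute with each other. Let $\lambda_1,\dots,\lambda_{d_x}$ be the eigenvalues of $A$, and define
\[
g^i=T_{\lambda_i}f,\qquad f^{(k)}=(f_0,\dots,f_k,0,\dots,0),\qquad
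\alpha=\sum_{i=1}^{d_x}\|g^i\|^2,\qquad \beta=\sum_{k=0}^{H-1}\|f^{(k)}\|^2.
\]
The two numbers $\alpha$ and $\beta$ control both the single-step and the direct predictor.

\begin{proposition}\label{prop:ms}
Every admissible system satisfies $R_{SS}\ge\alpha+d_u\beta>0$ and $R_{MS}\le H(\alpha+d_u\beta)$.
\end{proposition}

\begin{proof}
The entries of $\W(\bar\xi_0)$ are independent and standard normal, so $R_{SS}=\sum_k\|\sum_{j\le k}f_{k-j}\otimes C_j\|^2$. The block of $C_j$ that pairs $\bar x_j$ with $\bar x_0$ is $\bar A^j$. The rows of $C_j$ that belong to $u_j$ contain an identity in input position $j$ and zeros elsewhere. Discarding the remaining blocks gives
\begin{equation}\label{eq:ss}
R_{SS}\ge\sum_{k=0}^{H-1}\Big\|\sum_{j=0}^kf_{k-j}\otimes\bar A^j\Big\|^2+d_u\beta,
\end{equation}
with equality if $B=0$. Triangularize $\bar A$ by a unitary matrix and keep only the diagonal entries $\lambda_i^j$ of its powers. This shows that the sum over $k$ is at least $\alpha$. Also $\alpha>0$, since $g_0^i=B_w$.

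Let $\Pi$ be any real orthogonal projection acting on the time index $k$. We have $\E\,\W(\bar x_{-j})\W(\bar x_{-j'})^\top=\tr(A^{|j-j'|})I$, and hence
\[
\E\|\Pi X\|^2=\sum_{j,j'=0}^{H-1}\tr(A^{|j-j'|})\,\langle\Pi S^jf,\Pi S^{j'}f\rangle .
\]
Summing a geometric series, and using that $\tr A^m$ is real, gives
\[
\tr(A^{|j-j'|})=\sum_i\Big[\lambda_i^j\bar\lambda_i^{j'}+(1-|\lambda_i|^2)\sum_{m=1}^{\min\{j,j'\}}\lambda_i^{j-m}\bar\lambda_i^{j'-m}\Big].
\]
Since $\sum_{j\ge m}\lambda_i^{j-m}S^jf=S^mg^i$, we obtain
\begin{equation}\label{eq:state}
\E\|\Pi X\|^2=\sum_i\Big[\|\Pi g^i\|^2+(1-|\lambda_i|^2)\sum_{m=1}^{H-1}\|\Pi S^mg^i\|^2\Big].
\end{equation}
For $\Pi=I$ this is at most $H\alpha$. By \eqref{eq:XU}, $\E\|U_{k,s}\|^2=d_u\|f^{(k)}\|^2$, so $\E\|U\|^2=Hd_u\beta$.
\end{proof}

The intermediate predictor retains only the part of $Z^{MS}$ that lies in $\cT$. Elements of $\cT$ are built from sequences with the same poles as the system, and so they are concentrated at particular frequencies. To make this precise, for $\omega\in\mathbb D^n$ define
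\[
\cK_\omega=\Big\{\frac{q(z)}{\prod_{j=1}^n(1-\omega_jz)}:\deg q<n\Big\},\qquad
P_{\omega_j}(z)=\frac{1-|\omega_j|^2}{|1-\omega_jz|^2},\qquad \kappa_\omega=\sum_{j=1}^nP_{\omega_j}.
\]

\begin{proposition}\label{prop:upper}
With $c_0=2592$, every admissible system satisfies
\[
\frac{R_I}{R_{SS}}\le1+16c_0d_x+4c_0\min\Big\{\sqrt{d_xd_uH},\ \frac{d_x}{1-\rho(A)}\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{Enlarging the tangent space.} List each eigenvalue twice to obtain $\lambda\in\mathbb D^{2d_x}$, and extend the list $g^j$ accordingly. The derivatives of the sequences $(A^{k+1})_{k\ge0}$ and $(A^\ell B)_{\ell\ge0}$ in the direction $\Delta$ have generating functions
\[
(I-zA)^{-1}\Delta_A(I-zA)^{-1}\quad\text{and}\quad z(I-zA)^{-1}\Delta_A(I-zA)^{-1}B+(I-zA)^{-1}\Delta_B .
\]
By Cramer's rule, all their entries belong to $\cK_\lambda$.

Let $\cE_L\subseteq\mathbb C^L$ consist of the first $L$ coefficients of the elements of $\cK_\lambda$. Let $\Pi_L$ be the orthogonal projection onto $\cE_L$. It is real because $\det(I-zA)$ has real coefficients. In an element of $\cT$, the sequence of state blocks lies entrywise in $\cE_H$. In row $k$, the sequence of input blocks $(k,k-\ell)$, $0\le\ell\le k$, lies entrywise in $\cE_{k+1}$, and the other input blocks vanish. Projecting onto the larger space defined by these conditions gives
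\begin{equation}\label{eq:split}
R_I\le\E\|\Pi_HX\|^2+\sum_{k=0}^{H-1}\E\big\|\Pi_{k+1}(U_{k,k-\ell})_{\ell=0}^k\big\|^2 .
\end{equation}

\emph{Three estimates.} Let $Q_L(z)=\sum_v|v(z)|^2$, where $v$ runs over an orthonormal basis of $\cE_L$. Equivalently, $Q_L(z)$ is the maximum of $|v(z)|^2$ over unit vectors of $\cE_L$. For any sequence $h$ of length $H$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{m\in\mathbb Z}\big\|\Pi_L(h_{\ell-m})_{\ell=0}^{L-1}\big\|^2=\int Q_L(z)\|h(z)\|^2 .
\end{equation}
By Lemma~\ref{lem:window}, there are $r_j\in[0,1]$, depending on $L$, such that $Q_L\le c_0\kappa_\mu$ on the circle with $\mu_j=r_j\lambda_j$. There we also have $P_{\mu_j}(z)=2\re(1-\mu_jz)^{-1}-1$. Therefore
\begin{equation}\label{eq:herglotz}
\int Q_L(z)\|h(z)\|^2\le2c_0\sum_{j=1}^{2d_x}\re\langle T_{\mu_j}h,h\rangle .
\end{equation}
The truncation in $T_{\mu_j}$ does not matter here, because $h$ vanishes after time $H-1$. Lastly, $T_{\mu_j}=(I-(1-r_j)\lambda_jST_{\mu_j})T_{\lambda_j}$ and $\|T_{\mu_j}\|_{\rm op}\le(1-r_j|\lambda_j|)^{-1}$, so
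\begin{equation}\label{eq:damp}
\|T_{\mu_j}f\|\le2\|g^j\| .
\end{equation}

\emph{State blocks.} Commutativity gives $T_{\mu_j}g^i=T_{\lambda_i}T_{\mu_j}f$. Since $(1-|\lambda_i|^2)\|T_{\lambda_i}\|_{\rm op}\le2$, it follows from \eqref{eq:damp} that $(1-|\lambda_i|^2)\|T_{\mu_j}g^i\|\le4\|g^j\|$. Apply \eqref{eq:state}, and then \eqref{eq:parseval} and \eqref{eq:herglotz} with $h=g^i$:
\[
\E\|\Pi_HX\|^2\le\alpha+8c_0\sum_{i=1}^{d_x}\sum_{j=1}^{2d_x}\|g^i\|\|g^j\|\le(1+16c_0d_x)\,\alpha .
\]

\emph{Input blocks.} We have $U_{k,k-\ell}=\sum_{m\in\mathbb Z}f^{(k)}_{\ell-m}\zeta_m$. By \eqref{eq:parseval}, term $k$ of the sum in \eqref{eq:split} equals $d_u\int Q_{k+1}(z)\|f^{(k)}(z)\|^2$. Causality gives $\langle T_{\mu_j}f^{(k)},f^{(k)}\rangle=\langle T_{\mu_j}f,f^{(k)}\rangle$. By \eqref{eq:herglotz} and \eqref{eq:damp}, this term is therefore at most
\[
4c_0d_u\|f^{(k)}\|\sum_{j=1}^{2d_x}\|g^j\|\le8c_0d_u\sqrt{d_x\alpha}\,\|f^{(k)}\| .
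\]
The sum over $k$ is at most
\[
8c_0d_u\sqrt{d_x\alpha}\sqrt{H\beta}\le4c_0\sqrt{d_xd_uH}\,(\alpha+d_u\beta).
\]
Alternatively, $Q_{k+1}\le c_0\kappa_\mu\le4c_0d_x/(1-\rho(A))$ bounds the same sum by $4c_0d_xd_u\beta/(1-\rho(A))$. The result follows from $\alpha+d_u\beta\le R_{SS}$.
\end{proof}

The next proposition shows that each feature of this bound is necessary. In the examples, one coordinate carries nearly all of the prediction error. The multi-step loss then uses the other $d_x-1$ coordinates as extra degrees of freedom with which to fit its noise.

\begin{proposition}\label{prop:lower}
Fix $d_x$, $d_u$ and $H$.
\begin{enumerate}
\item[(i)] There is a sequence of admissible systems with $\rho(A)=0$ along which
\[
\liminf\frac{R_I}{R_{SS}}\ge\min\{d_x,H\}\,\frac{d_x+Hd_u/2}{d_x+Hd_u}.
\]
\item[(ii)] Suppose that $\tau\ge1$, $32d_x\tau\le H$ and $d_x\tau^2\le Hd_u$. There is a sequence of admissible systems with $\rho(A)=1-1/\tau$ along which $\liminf R_I/R_{SS}\ge d_x\tau/32$.
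\end{enumerate}
\end{proposition}

\begin{proof}
Write $d=d_x$. Take $a=0$ in (i) and $a=1-1/\tau$ in (ii). Let $\tilde A$ have $a$ on the diagonal, $\varepsilon>0$ on the first superdiagonal, and zeros elsewhere. Set
\[
D=\diag(1,\varepsilon^d,\dots,\varepsilon^d),\qquad A=D\tilde AD^{-1},\qquad B=0,\qquad B_w=D,
\]
and choose $\Lambda=D\big(\sum_{j\ge0}\tilde A^j(\tilde A^j)^\top\big)^{1/2}$. As $\varepsilon\to0$, we have $\bar A\to aI$ and $f_k=D\tilde A^k\to a^ke_1e_1^\top$. Since $B=0$, the covariance of $Z^{MS}$ is a polynomial in $\bar A$ and $f$. It converges to the covariance of a Gaussian matrix $Z^\circ$, given by \eqref{eq:XU} with these limiting values. The equality case of \eqref{eq:ss} gives
\begin{equation}\label{eq:sslimit}
R_{SS}\to d\sum_{k=0}^{H-1}(k+1)^2a^{2k}+d_u\sum_{k=0}^{H-1}\sum_{m=0}^ka^{2m}.
\end{equation}

Let $\cT_0$ be the space of limits, as $\varepsilon\to0$, of elements of $\cT$. Tangent vectors that converge to a basis of $\cT_0$ are eventually linearly independent, and the projections onto their spans converge to $\Pi_{\cT_0}$. Hence
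\begin{equation}\label{eq:semi}
\liminf R_I\ge\E\|\Pi_{\cT_0}Z^\circ\|^2 .
\end{equation}
For a real sequence $v$ and $y\in\R^{d_u}$, let $M(v,y)$ have input blocks $v_{k-s}e_1y^\top$ for $s\le k$ and all other blocks zero. For $0\le i<d$,
\begin{equation}\label{eq:chain}
\varepsilon^{-i}D\tilde A^\ell e_{i+1}\to\binom{\ell}{i}a^{\ell-i}e_1 ,
\end{equation}
where the right side is zero for $\ell<i$. These scalar sequences have generating functions $z^i/(1-az)^{i+1}$, so they span $\cK:=\cK_{(a,\dots,a)}$, with $a$ repeated $d$ times. The directions $\Delta_A=0$, $\Delta_B=\varepsilon^{-i}De_{i+1}y^\top$ therefore show that $M(v,y)\in\cT_0$ for all real $v\in\cK$.

\emph{(i)} Let $p=\min\{d,H\}$. For $i<p$ and $y\in\R^d$, take $\Delta_A=\varepsilon^{-i}De_{i+1}y^\top\Lambda^{-1}$ and $\Delta_B=0$. This tangent vector has zero input blocks and state blocks $\sum_{j\le k}\varepsilon^{-i}D\tilde A^{k-j}e_{i+1}y^\top\bar A^j$. By \eqref{eq:chain}, the latter converge to $e_1y^\top$ for $k=i$ and to zero otherwise. So $\Pi_{\cT_0}$ retains the first $p$ state blocks of $Z^\circ$, each of which has mean square norm $d$. It also retains the input blocks $e_1e_1^\top\zeta_{k-s}$ with $0\le k-s<p$. Thus
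\[
\liminf R_I\ge pd+d_u\sum_{\ell<p}(H-\ell)\ge p\,(d+Hd_u/2),
\]
while \eqref{eq:sslimit} gives $R_{SS}\to d+Hd_u$.

\emph{(ii)} Since $\sum_{k\ge0}(k+1)^2a^{2k}=(1+a^2)/(1-a^2)^3\le\tau^3$, the limit \eqref{eq:sslimit} is at most $d\tau^3+d_uH\tau\le2d_uH\tau$.

Let $v$ run over a real orthonormal basis of $\cK\subset\ell^2$, and let $y$ run over an orthonormal basis of $\R^{d_u}$. The linear map $v\otimes y\mapsto M(v,y)$ has operator norm at most $\sqrt H$ and takes values in $\cT_0$. Consequently
\begin{equation}\label{eq:bessel}
\|\Pi_{\cT_0}Z^\circ\|^2\ge\frac1H\sum_{v,y}\langle Z^\circ,M(v,y)\rangle^2 .
\end{equation}
By \eqref{eq:XU},
\begin{equation}\label{eq:toep}
\langle Z^\circ,M(v,y)\rangle=\sum_{\ell,m\ge0}(H-\max\{\ell,m\})_+\,v_\ell\,a^m\,e_1^\top\zeta_{\ell-m}\,y .
\end{equation}
Let $(\sigma v)_\ell=v_{\ell+1}$ be the backward shift on $\ell^2$. Put $\Psi=(I-a\sigma)^{-1}$ and $\chi_\ell=(1-\ell/H)_+$, and let $\chi v$ denote the termwise product. For $s\ge0$, the coefficient of $e_1^\top\zeta_sy$ in \eqref{eq:toep} is $H(\Psi(\chi v))_s$. Keeping only these terms in \eqref{eq:semi} and \eqref{eq:bessel} gives
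\[
\liminf R_I\ge d_uH\sum_v\|\Psi(\chi v)\|^2 .
\]

In the basis \eqref{eq:chain}, the restriction of $\sigma$ to $\cK$ is triangular with diagonal $a$. All eigenvalues of $\Psi$ on $\cK$ therefore equal $(1-a^2)^{-1}\ge\tau/2$, and $\sum_v\|\Psi v\|^2\ge d\tau^2/4$. By Lemma~\ref{lem:model},
\[
\|v-\chi v\|^2\le\frac1H\sum_\ell\ell\,v_\ell^2\le\frac dH\,\frac{1+a}{1-a}\le\frac{2d\tau}H\le\frac1{16}.
\]
Since $\|\Psi\|_{\rm op}\le\tau$, the triangle inequality gives
\[
\Big(\sum_v\|\Psi(\chi v)\|^2\Big)^{1/2}\ge\frac{\sqrt d\,\tau}2-\frac{\sqrt d\,\tau}4 .
\]
Thus $\liminf R_I\ge d_uHd\tau^2/16$. Dividing by $2d_uH\tau$ proves (ii).
\end{proof}

\subsection{Comparison of Predictor Error}

We now combine these propositions into the main result.

\begin{theorem}\label{thm:main}
Fix $d_x\ge1$, $d_u\ge0$, $H\ge1$ and $\bar\rho\in[0,1)$, and let
\[
\psi=\min\Big\{H,\ \sqrt{d_x(d_x+Hd_u)},\ \frac{d_x}{1-\bar\rho}\Big\}.
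\]
All suprema below are over admissible systems of these dimensions with $\rho(A)\le\bar\rho$.
\begin{enumerate}
\item[(a)] Every admissible system satisfies $R_{SS}\le R_I\le R_{MS}\le HR_{SS}$, and
\[
\sup\frac{R_{MS}}{R_{SS}}=\sup\frac{R_{MS}}{R_I}=H .
\]
\item[(b)] The intermediate predictor satisfies
\[
2^{-10}\,\psi\le\sup\frac{R_I}{R_{SS}}\le2^{16}\,\psi .
\]
\item[(c)] If $d_u=0$ and $d_x\ge H$, then $\sup R_I/R_{SS}=H$. For any fixed $d_u$ and $H$, this supremum tends to $H$ as $d_x\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The inequalities follow from Propositions~\ref{prop:limit} and~\ref{prop:ms}. For equality, take $A=0$, $B=0$ and $B_w=I$. Every entry of $Z^{MS}$ is standard normal, so $R_{MS}=Hd_xd_z$. An element of $\cT$ has an arbitrary first state block, equal diagonal input blocks, and zeros elsewhere. Since $U_{k,k}=\zeta_0$, we get $Z^I=Z^{SS}$ and $R_I=R_{SS}=d_xd_z$.

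(b) Let $\psi'=\min\{\sqrt{d_xd_z},\,d_x/(1-\bar\rho)\}$, and note that $\psi'\ge d_x$. Proposition~\ref{prop:upper} gives $R_I/R_{SS}\le21c_0\psi'\le2^{16}\psi'$. Part (a) gives $R_I/R_{SS}\le H$. Together these prove the upper bound.

If $\psi<32d_x$, Proposition~\ref{prop:lower}(i) gives the lower bound $\min\{d_x,H\}/2\ge\psi/64$. Otherwise set $\tau=\psi/(32d_x)\ge1$. Then $32d_x\tau\le H$ and $1-1/\tau\le\bar\rho$. From $1024d_x^2\le\psi^2\le d_xd_z$ we get $Hd_u\ge d_z/2$, and so
\[
d_x\tau^2=\frac{\psi^2}{1024d_x}\le\frac{d_z}{1024}\le Hd_u .
\]
Proposition~\ref{prop:lower}(ii) now gives the lower bound $d_x\tau/32=\psi/1024$.

(c) Combine part (a) with Proposition~\ref{prop:lower}(i).
\end{proof}

The theorem separates the two multi-step methods. The direct predictor can lose the full factor $H$ even for a scalar system with $A=0$. For the intermediate predictor, the worst case over all stable systems has order $\min\{H,d_x\}$ without inputs. With inputs it has order $\sqrt{d_xd_uH}$ once $H\ge d_xd_u$. A fixed stability margin caps this growth at order $d_x/(1-\bar\rho)$. By part (c), none of this advantage survives when the state dimension is large enough.

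Inputs also change the role of stability. For scalar systems without inputs, the gaps close as $|A|\to1$ at a fixed horizon \cite{SLPM26}. With one input, Proposition~\ref{prop:lower}(ii) gives a ratio of order $\sqrt H$ at $1-A$ of order $H^{-1/2}$. For long horizons, the worst case therefore lies close to marginal stability.

The systems in Proposition~\ref{prop:lower} are poorly conditioned when $d_x>1$, and the ratio for a given system may be far below $\psi$. The choice $B=0$ is not essential. The map $\Delta\mapsto\eqref{eq:tangent}$ is injective, so the three errors are continuous on the set of admissible systems. For $d_u\ge1$, the suprema are thus unchanged if $(A,B)$ is required to be controllable: for $\bar\rho>0$ such systems are dense, and for $\bar\rho=0$ cyclic nilpotent matrices are dense among nilpotent matrices.

\section{Control Performance}

Let $d_u\ge1$, and write a predictor as $G=[G_x\ G_u]$. The predictive controller of \cite{SLPM26} minimizes $\|G_xx_t+G_uu\|^2+\|u\|^2$ over input sequences $u$ and applies the first input. Its gain $K(G)$ is the first block row of
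\[
-(I+G_u^\top G_u)^{-1}G_u^\top G_x ,
\]
which is a smooth function of $G$. Let $J(K)$ be the long-run average of $\E[\|x_t\|^2+\|u_t\|^2]$ under $u_t=Kx_t$.

\begin{proposition}\label{prop:control}
For every $H$, $\sqrt N\operatorname{vec}(K(\hat G_N^\bullet)-K(G^\star))\Rightarrow\mathcal N(0,V_\bullet)$, where
\[
V_{SS}\preceq V_I\qquad\text{and}\qquad V_{SS}\preceq V_{MS}.
\]
If $K(G^\star)$ is stabilizing, then $\sqrt N\,|J(K(\hat G_N^\bullet))-J(K(G^\star))|$ converges in distribution, and the limit for $SS$ is stochastically no larger than the other two. If $K(G^\star)$ also minimizes $J$, the same holds with $N$ in place of $\sqrt N$.
\end{proposition}

\begin{proof}
By the delta method, the limiting gain error is $\mathcal LZ^\bullet$ for a linear map $\mathcal L$ common to the three predictors. The independent decomposition in Proposition~\ref{prop:limit} gives the covariance inequalities.

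The cost $J$ is smooth near a stabilizing gain. The two cost limits are therefore $|\nabla J[\mathcal LZ^\bullet]|$ and $\frac12\nabla^2J[\mathcal LZ^\bullet,\mathcal LZ^\bullet]$, with derivatives taken at $K(G^\star)$. In the second case the Hessian is positive semidefinite. Both functions of $Z^\bullet$ thus have symmetric convex sublevel sets. Anderson's inequality \cite{Anderson} states that $\Pr(Z+y\in\mathcal C)\le\Pr(Z\in\mathcal C)$ for a centered Gaussian $Z$, a symmetric convex set $\mathcal C$ and any fixed $y$. Apply it to $Z^{SS}$ conditionally on $Y$.
\end{proof}

Two scales appear because a finite-horizon gain need not be a stationary point of $J$. The remaining comparison, between $V_I$ and $V_{MS}$, depends on the horizon.

\begin{proposition}\label{prop:reversal}
Let $d_x=d_u=1$, $A=a\in(0,1)$, $B=0$ and $B_w=1$. For $H=2$,
\[
\frac{V_I}{V_{SS}}=1+\frac{2a^2}{(2+a^2)^2}<1+\frac{a^2}{(1+a^2)^2}=\frac{V_{MS}}{V_{SS}},
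\]
whereas
\[
\lim_{H\to\infty}\frac{V_I}{V_{SS}}=\frac{1+a^2}{1-a^2}>\frac1{1-a^2}=\lim_{H\to\infty}\frac{V_{MS}}{V_{SS}}.
\]
\end{proposition}

\begin{proof}
Since $G_u^\star=0$, we have $\mathcal LZ=-\sum_ka^{k+1}Z_{k,0}$, where $Z_{k,0}$ is input block $(k,0)$. Put $b=\sum_{k<H}a^{2k+1}$. Proposition~\ref{prop:limit} and \eqref{eq:XU} give
\[
\mathcal LZ^{SS}=-b\,\zeta_0,\qquad
\mathcal LZ^{MS}=-b\sum_{s=0}^{H-1}a^s\,\frac{1-a^{2(H-s)}}{1-a^{2H}}\,\zeta_s .
\]
The space $\cT$ is the orthogonal sum of a line supported on the state blocks and the line spanned by $M((a^\ell)_\ell,1)$. Hence \eqref{eq:toep} gives
\[
\mathcal LZ^I=-b\sum_{|s|<H}a^{|s|}\,\frac{\sum_{m\ge0}(H-|s|-m)_+a^{2m}}{\sum_{m\ge0}(H-m)_+a^{2m}}\,\zeta_s .
\]
Taking variances at $H=2$ gives the two formulas, and the inequality between them reduces to $a^4<2$. The fractions in both sums lie in $[0,1]$ and tend to $1$ as $H\to\infty$. The limits follow by dominated convergence.
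\end{proof}

In this example $J(K)=(1+K^2)/(1-a^2)$ and $K(G^\star)=0$, so the limiting excess costs are ordered in the same way as the gain variances. At each fixed horizon, a strict inequality between $V_I$ and $V_{MS}$ persists for small $B\ne0$ by continuity. A smaller prediction error therefore need not produce a more accurate controller.

\section{Conclusion}

We have determined the worst-case price of multi-step training for well-specified linear systems. It is exactly $H$ for direct prediction, and of order $\min\{H,\sqrt{d_x(d_x+Hd_u)},d_x/(1-\bar\rho)\}$ for a single-step model trained with a multi-step loss. In closed loop the single-step model remains the most efficient, while the order of the other two can change with the horizon. Two questions remain open: (1) the best constants in Theorem~\ref{thm:main}(b), and (2) the sample size at which the asymptotic ratios become accurate.

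\section*{Appendix: Proofs of Section~\ref{sec:well} Results}
\setcounter{subsection}{0}

\subsection{Moment Bounds for Proposition~\ref{prop:limit}}

The following lemma uses standard small-ball arguments. It is included to justify the passage from convergence in distribution to convergence of expected errors.

\begin{lemma}\label{lem:moments}
For each predictor and each $p\ge1$, $\limsup_{N\to\infty}\E\|\sqrt N(\hat G^\bullet_N-G^\star)\|^p<\infty$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on the system, on $H$ and on $p$. We first bound the moments of $\hat\Sigma^{-1}$. Let $t_i=i(d_x+H)$, and condition on the inputs and noise before time $t_i-d_x$. This determines $z_{t_1},\dots,z_{t_{i-1}}$. By controllability, $z_{t_i}$ is conditionally Gaussian with a fixed positive definite covariance.

Arrange consecutive vectors $z_{t_i}$ as the columns of $d_z\times d_z$ matrices $\Xi_1,\Xi_2,\dots$. Under the conditioning associated with its first column, each $\Xi_l$ is Gaussian with a positive definite covariance that does not depend on $l$. Given the other columns as well, each column therefore has covariance at least $cI$. The smallest singular value of $\Xi_l$ is at least $d_z^{-1/2}$ times the smallest distance from a column to the span of the others. Hence it is at most $t$ with conditional probability at most $Ct$.

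For a sum of $q$ consecutive matrices $\Xi_l\Xi_l^\top$, it follows that $\Pr(\lambda_{\min}\le t^2)\le(Ct)^q$. If $q>2p$, then $\E\lambda_{\min}^{-p}$ is bounded uniformly over these sums. For large $N$, the matrix $N\hat\Sigma$ dominates the total of at least $c'N$ disjoint sums of this kind. Superadditivity of $\lambda_{\min}$ and convexity of $t\mapsto t^{-p}$ give $\limsup_N\E\|\hat\Sigma^{-1}\|_{\rm op}^p<\infty$.

The entries of $\hat\Sigma$ and of $N^{-1/2}\sum_tw_{t+j}z_t^\top$ are quadratic polynomials in Gaussian variables with bounded second moments. For such polynomials, every $L^p$ norm is at most a constant depending on $p$ times the $L^2$ norm \cite{Janson}. H\"older's inequality now proves the claim for $MS$, and \eqref{eq:basic} extends it to $I$. The case $H=1$ bounds all moments of $\sqrt N[\hat A-A\ \ \hat B-B]$. Since $\cG$ is polynomial, the claim for $SS$ follows.
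\end{proof}

\subsection{Kernel Bounds for Propositions~\ref{prop:upper} and~\ref{prop:lower}}

We regard $\cK_\omega$ as a subspace of $\ell^2$, or equivalently of $L^2$ on the circle. The backward shift acts by $(\sigma F)(z)=(F(z)-F(0))/z$ and maps $\cK_\omega$ into itself. The first lemma records two consequences of the classical description of this space.

\begin{lemma}\label{lem:model}
For $\omega\in\mathbb D^n$, $F\in\cK_\omega$ and $|z|=1$,
\[
|F(z)|^2\le\kappa_\omega(z)\|F\|^2,\qquad \sum_{k\ge0}(k+1)|F_k|^2\le\Big(\max_{|z'|=1}\kappa_\omega(z')\Big)\|F\|^2 .
\]
\end{lemma}

\begin{proof}
The Takenaka--Malmquist functions
\[
b_j(z)=\frac{\sqrt{1-|\omega_j|^2}}{1-\omega_jz}\prod_{i<j}\frac{z-\bar\omega_i}{1-\omega_iz},\qquad j=1,\dots,n,
\]
form an orthonormal basis of $\cK_\omega$ \cite{GMR}. On the circle, $\sum_j|b_j|^2=\kappa_\omega$. The first claim follows from the Cauchy--Schwarz inequality. For the second, $\sigma^mF$ lies in $\cK_\omega$, and $\langle\sigma^mF,b_j\rangle$ is the $m$th Fourier coefficient of $F\bar b_j$. Bessel's inequality gives
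\[
\sum_k(k+1)|F_k|^2=\sum_{m\ge0}\|\sigma^mF\|^2=\sum_j\sum_{m\ge0}|\langle\sigma^mF,b_j\rangle|^2\le\int\kappa_\omega|F|^2 .\qedhere
\]
\end{proof}

The next lemma extends the first inequality to a finite window. The norm on the right is taken over the window only, where it can be far smaller than the full norm. The price is that the points $\lambda_j$ must be moved radially inward.

\begin{lemma}\label{lem:window}
Let $\lambda\in\mathbb D^n$ and let $L\ge1$ be an integer. There exist $r_1,\dots,r_n\in[0,1]$ such that, with $\mu_j=r_j\lambda_j$,
\[
\Big|\sum_{k<L}v_kz^k\Big|^2\le2592\,\kappa_\mu(z)\sum_{k<L}|v_k|^2\qquad\text{for all }v\in\cK_\lambda\text{ and }|z|=1 .
\]
\end{lemma}

\begin{proof}
Write $h(z)=\sum_{k<L}v_kz^k$ and $\gamma=L/288$. We always have $|h(z)|^2\le L\|h\|^2$. If $n>\gamma$, take all $r_j=0$. Then $\kappa_\mu=n>L/288$ and the claim holds. Assume from now on that $n\le\gamma$.

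\emph{Step 1: choice of the radii.} For $r\in[0,1]^n$ and $\mu_j=r_j\lambda_j$, define
\[
\eta_j(r)=\sum_{i=1}^n\frac{1-|\mu_i|^2}{|1-\mu_i\bar\mu_j|^2}.
\]
The map with coordinates $\min\{1,(r_j+\gamma-\eta_j(r))_+\}$ sends $[0,1]^n$ continuously into itself. By Brouwer's theorem it has a fixed point $r$, which we now fix. If $\eta_j>\gamma$, then $r_j=0$ and so $\eta_j\le n\le\gamma$, a contradiction. If $\eta_j<\gamma$, then $r_j=1$. Thus
\begin{equation}\label{eq:compl}
\eta_j\le\gamma\ \text{ for all }j,\qquad \eta_j=\gamma\ \text{ whenever }r_j<1 .
\end{equation}
Given $z$ on the circle, choose $j$ to minimize $|1-\mu_jz|=|z-\bar\mu_j|$. For every $i$,
\[
|1-\mu_i\bar\mu_j|\le|1-\mu_iz|+|z-\bar\mu_j|\le2|1-\mu_iz| .
\]
It follows that
\begin{equation}\label{eq:flat}
\kappa_\mu(z)\le4\eta_j\le4\gamma .
\end{equation}
A common rotation of the $\lambda_j$ leaves the functions $\eta_j$ unchanged. It therefore suffices to deduce the claim at $z=1$ from \eqref{eq:compl} and \eqref{eq:flat}.

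\emph{Step 2: a displaced point is close to $1$.} Suppose that $r_j<1$ and $|1-\mu_j|<2(1-|\mu_j|)$ for some $j$. Since $|1-\mu_i\bar\mu_j|\ge1-|\mu_j|$, for every $i$ we have
\[
|1-\mu_i|\le|1-\mu_i\bar\mu_j|+|1-\mu_j|\le3|1-\mu_i\bar\mu_j| .
\]
Hence $\kappa_\mu(1)\ge\eta_j/9=L/2592$, and the claim follows from $|h(1)|^2\le L\|h\|^2$.

\emph{Step 3: a multiplier for the remaining case.} Now suppose that $|1-\mu_j|\ge2(1-|\mu_j|)$ whenever $r_j<1$. The Cayley transform $c(t)=(1+t)/(1-t)$ maps $\mathbb D$ onto the open right half-plane and is purely imaginary on the circle. For $t\in\mathbb D$ and $|z|=1$, $z\ne1$,
\begin{equation}\label{eq:cayley}
c(t)+c(z)=\frac{2(1-tz)}{(1-t)(1-z)},\qquad P_t(1)=\re c(t),\qquad
P_t(z)=\frac{4\re c(t)}{|1-z|^2\,|c(t)+c(z)|^2}.
\end{equation}
Let $\delta_j=|c(\lambda_j)-c(\mu_j)|$, and define $\omega_j\in\mathbb D$ by $c(\omega_j)=c(\lambda_j)+\delta_j$.

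If $r_j=1$, then $\delta_j=0$. Otherwise $|\lambda_j-\mu_j|\le1-|\mu_j|\le|1-\mu_j|/2$, so $|1-\lambda_j|\ge|1-\mu_j|/2$ and
\[
\delta_j=\frac{2|\lambda_j-\mu_j|}{|1-\lambda_j||1-\mu_j|}\le\frac{4(1-|\mu_j|)}{|1-\mu_j|^2}\le4\re c(\mu_j).
\]
In both cases $\re c(\omega_j)\le\re c(\mu_j)+2\delta_j\le9\re c(\mu_j)$. Because $c(\lambda_j)+c(z)$ has positive real part,
\begin{equation}\label{eq:dist}
|c(\omega_j)+c(z)|^2\ge|c(\lambda_j)+c(z)|^2+\delta_j^2\ge\tfrac12|c(\mu_j)+c(z)|^2 .
\end{equation}
With \eqref{eq:cayley} and \eqref{eq:flat}, these estimates give
\begin{equation}\label{eq:omega}
\kappa_\omega(1)\le9\kappa_\mu(1),\qquad \kappa_\omega\le18\kappa_\mu\le72\gamma=L/4\quad\text{on the circle}.
\end{equation}
Define
\[
\varphi(z)=\prod_{j=1}^n\frac{(1-\lambda_jz)(1-\omega_j)}{(1-\omega_jz)(1-\lambda_j)}=\prod_{j=1}^n\frac{c(\lambda_j)+c(z)}{c(\omega_j)+c(z)} .
\]
The first expression shows that $\varphi(1)=1$ and $\varphi\cK_\lambda=\cK_\omega$. The second, with \eqref{eq:dist}, shows that $|\varphi|\le1$ on the circle.

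\emph{Step 4: separating the two ends of the window.} We have $h=v-z^L\sigma^Lv$, and both $v$ and $\sigma^Lv$ lie in $\cK_\lambda$. Thus $\varphi h=F-z^LF'$, where $F=\varphi v$ and $F'=\varphi\,\sigma^Lv$ lie in $\cK_\omega$. By Lemma~\ref{lem:model} and \eqref{eq:omega},
\[
\|\sigma^LF\|^2\le\frac1{L+1}\sum_k(k+1)|F_k|^2\le\frac14\|F\|^2 .
\]
Hence $|\langle F,z^LF'\rangle|\le\frac12\|F\|\|F'\|$, and
\[
\|h\|^2\ge\|\varphi h\|^2\ge\|F\|^2+\|F'\|^2-\|F\|\|F'\|\ge\tfrac14\big(\|F\|+\|F'\|\big)^2 .
\]
Finally $h(1)=F(1)-F'(1)$. A second application of Lemma~\ref{lem:model} and \eqref{eq:omega} gives
\[
|h(1)|^2\le\kappa_\omega(1)\big(\|F\|+\|F'\|\big)^2\le36\,\kappa_\mu(1)\|h\|^2 .\qedhere
\]
\end{proof}

\end{document}
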